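# Fast Min-Sum Matrix Product with One Random Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP inference in chains, cycles and skip-chains reduces to a sequence of min-sum products. Felzenszwalb and McAuley computed the min-sum product of $n \times n$ matrices $A$ and $B$ in $O(n^2 \log n)$ expected time when all entries of both matrices are independent and uniform. We show that the assumption on $A$ can be dropped entirely. If the entries of $B$ are i.i.d. uniform then, with high probability, after $O(n^2 \log n)$ preprocessing we can multiply *every* real vector by $B$ in $O(n \log n)$ time. This gives $O(n^2 \log n)$ time for every $A$, even one chosen after seeing $B$. The same bound holds for all distributions that satisfy a doubling condition. For i.i.d. entries from an arbitrary distribution, or if we only assume that the rows (or columns) of $B$ are in independent random orders, we obtain $O(n \log^2 n)$ time per vector. Among algorithms that access $B$ only through sorted rows, sorted columns and individual entries, the first per-vector bound is optimal for the uniform distribution, and the second is optimal for the logarithm of a uniform variable.

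## 1 Introduction

The min-sum product (MSP) is the main cost of exact inference in many graphical models. For real $n \times n$ matrices $A$ and $B$ it is the matrix $C = A \otimes B$ with entries

$$C_{ik} = \min_j A_{ij} + B_{jk}. \tag{1}$$

We write $a \otimes B$ for the same operation with a single row $a$ in place of $A$.

Felzenszwalb and McAuley [6] proved that MSP takes $O(n^2 \log n)$ expected time when the $2n^2$ input entries are i.i.d. uniform. Their bound needs the two matrices to be independent of each other. If $B$ is uniform on $[0,1]$ and $A_{ij} = 1 - B_{ji}$, then each matrix by itself is i.i.d. uniform, but $C_{ii} = 1$ and their basic algorithm performs all $n^3$ additions. Dependence is also the normal situation in inference. There $B$ is a potential that may be shared throughout the model, and $A$ is a message computed from the data and from $B$ itself.

Our main result keeps the $O(n^2 \log n)$ bound and assumes nothing about $A$. If $B$ has i.i.d. uniform entries then, with probability $1 - O(n^{-2})$, sorting its rows and columns lets us compute $a \otimes B$ in $O(n \log n)$ time for all $a \in \mathbb{R}^n$ simultaneously (Theorem 2). The rows of $A$ can be given one at a time by an adversary who knows $B$. The running time bound of [6] follows as a special case. We do not lower its order of growth in that case.

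We also weaken the assumption on $B$. The table lists our bounds. Each holds with high probability, for all vectors, after $O(n^2 \log n)$ preprocessing. The algorithms return exact answers on every input.

| Assumption on $B$ | Time per vector | Theorem |
|---|---|---|
| i.i.d. from a doubling distribution, such as uniform or exponential | $O(n \log n)$ | 2 |
| i.i.d. uniform on $[0,1]$, then each entry adversarially rescaled by a bounded factor | $O(n \log n)$ | 3 |
| i.i.d. from any distribution | $O(n \log^2 n)$ | 4 |
| arbitrary values, with rows (or columns) in independent random orders | $O(n \log^2 n)$ | 5 |

Section 4 proves lower bounds that match Theorems 2 and 4 for algorithms based on scanning sorted lists.

### 1.1 Related Work

Besides [6], the closest result on MSP is by McAuley and Caetano [8]. They obtain $O(n^{2.5})$ expected time per product, and $O(n^{1.5})$ per vector with a presorted matrix, assuming that the lists being combined have independent order statistics.

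Spira [12], Bloniarz [3], and Moffat and Takaoka [10] (see also [9]) studied shortest paths when the edges leaving each vertex are in random order. This work reached $O(n \log n)$ expected time per source. Its coupon-collector argument carries over to $a \otimes B$ when $a$ is independent of $B$, and we do not regard that case as new. It does not extend to dependent vectors. Theorem 6 shows that a method using only sorted rows and individual entries needs $\Omega(n^{1.5})$ accesses on some vector.

Peres et al. [11] and Wilson and Zwick [13] solve all-pairs shortest paths in $O(n^2)$ expected time on complete graphs with i.i.d. uniform or exponential weights. Our first algorithm adapts the forward-backward method of [13]. The two scanning thresholds, the argument that they suffice, and the use of a median-like split value come from that paper. Its analysis concerns the distances in a random graph. Our contribution is to identify properties of $B$ alone that bound the work for every vector. Processing $\log n$ entries per heap operation is an idea from [3].

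For worst-case inputs, Alman and Vassilevska Williams [1] recently gave a truly subcubic algorithm for MSP, and a deterministic $O(n^{2.993})$ bound for real entries appears in [2]. Cairo, Farina and Rizzi [4] preprocess an arbitrary matrix to get $O(n^2/\log n)$ time per vector, and apply this to Viterbi decoding. Larsen and Williams [7] organize Boolean matrix-vector multiplication around large all-zero submatrices. Our dispersal condition below is an ordered analogue of having no such submatrices.

## 2 MAP Inference with a Shared Potential

Consider a model with $m$ variables, each taking $n$ values, with unary potentials $\Phi_t$ and a shared pairwise potential $B$. In a chain the messages satisfy

$$\mu_{t+1}(k) = \min_j \big[\mu_t(j) + \Phi_t(j)\big] + B_{jk},$$

which is one product $a \otimes B$. A cycle is solved by running this recurrence for each value of the first variable.

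In a skip-chain, let $B$ link variables at distance two, and let neighbors have arbitrary potentials $\Phi_{t,t+1}$. Writing $j,i,k$ for the values of three consecutive variables, we have

$$\mu_{t+1}(i,k) = \Phi_{t+1,t+2}(i,k) + \min_j \big[\mu_t(j,i) + \Phi_t(j)\big] + B_{jk}.$$

This takes $n$ products of the form $a \otimes B$. In all three models a MAP assignment is recovered by storing the minimizing indices.

The bracketed vectors depend on $B$, so a bound for independent inputs does not apply to them even when $B$ is random. A bound that holds for all vectors does apply. If $B$ is i.i.d. uniform, Theorem 2 gives exact inference in $O(n^2 \log n + mn \log n)$ time for chains, and in $O(mn^2 \log n)$ time for cycles and skip-chains. With high probability over $B$, these bounds hold at once for every $m$ and every choice of the other potentials.

## 3 The Algorithm

All entries are finite. We charge unit cost for adding, subtracting and comparing reals, and for operations on indices. Logarithms are natural and $b = \lceil \log n \rceil$. "With high probability" means with probability $1 - O(n^{-2})$.

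To preprocess $B$ we subtract its smallest entry, which is added back to the outputs, so we may assume $B \ge 0$. We then sort each row and each column in increasing order. Ties are broken uniformly at random, independently in each list. This takes $O(n^2 \log n)$ time. Let $\rho_j(k)$ be the position of $B_{jk}$ in row $j$, and let $\gamma_k(j)$ be its position in column $k$.

Given $a$, we call $a_j + B_{jk}$ the *sum* of the entry $B_{jk}$. We keep an array $c$, initially infinite. To *relax* an entry is to set $c_k := \min(c_k, a_j + B_{jk})$.

Our algorithms share a procedure that we call a *sweep*. Cut each sorted row into blocks of $b$ entries, the last possibly shorter. The key of a block is the sum of its last entry. To start a sweep over a set of rows, put their first blocks in a binary heap and set $J := \varnothing$. The caller supplies a set $K$ of columns. One *step* does the following.

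1. Remove a block with minimum key. Set $M$ to this key and add the row of the block to $J$.
2. Relax the entries of the block and delete their columns from $K$.
3. Insert the next block of the same row, if there is one.

A step takes $O(b)$ time. While $K \neq \varnothing$ no row has been exhausted, so another step is possible. Since $M$ never decreases, two facts hold after every step.

- **(S1)** Every entry of a processed block has sum at most $M$.
- **(S2)** In each row of the sweep, every entry with sum less than $M$ lies in a processed block or in the first unprocessed block.

Algorithm 1 (Figure 1) sweeps until the number of rows that have been used reaches the number of columns that remain. It then finishes with one pass over the rows and one over the columns.

```
Algorithm 1  Find c = a ⊗ B
1: c_k := ∞ for all k;  K := {1,…,n}
2: start a sweep over all rows
3: while |J| < |K| do one step
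4: for each row j do
5:     relax all entries with B_jk < 2(M − a_j)
6: for each column k do
7:     relax its entries in order, stopping before
           the first one with B_jk ≥ 2(c_k − M)

Algorithm 2  Find c = a ⊗ B
1: c_k := ∞ for all k;  K := {1,…,n}
2: number the rows so that a_1 ≤ … ≤ a_n
3: while K ≠ ∅ do
4:     s := ⌈|K|/2⌉
5:     for each k in K, relax the entries of column k in order,
           up to and including the first one in a row j ≤ s
6:     start a sweep over rows 1,…,s
7:     while |K| ≥ s do one step
8:     relax all entries in rows 1,…,s with sum less than M
```

*Figure 1: Two algorithms for multiplying a vector by a presorted matrix. Line 7 of Algorithm 1 uses the current value of $c_k$. Algorithm 2 is analyzed in Section 3.2.*

**Theorem 1** *For every $a$ and $B$, Algorithm 1 computes $a \otimes B$.*

*Proof:* We follow [13]. Each finite value of $c_k$ is a sum from column $k$. It is therefore enough to show that, at the end, an entry that was never relaxed has sum at least $c_k$. By lines 5 and 7 such an entry satisfies $B_{jk} \ge 2(M - a_j)$ and $B_{jk} \ge 2(c_k - M)$. Averaging the two inequalities gives $a_j + B_{jk} \ge c_k$. □

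We call the distribution of a random variable $X$ *doubling* if there are constants $\ell$ and $d \ge 1$ such that $X \ge \ell$ and

$$P(X < \ell + 2x) \le d\, P(X < \ell + x) \quad \text{for all } x > 0.$$

Uniform and exponential distributions are doubling with $d = 2$. Every fixed distribution with finite support is also doubling.

**Theorem 2** *Suppose the entries of $B$ are i.i.d. samples from a doubling distribution. With high probability, Algorithm 1 runs in $O(n \log n)$ time for every $a \in \mathbb{R}^n$, and so computes $A \otimes B$ in $O(n^2 \log n)$ time for every $A$. The expected time for $A \otimes B$ is also $O(n^2 \log n)$, however $A$ depends on $B$. The constants depend only on $d$.*

The proof rests on two properties of $B$. The row orders are *$L$-dispersed* if

$$\sum_{j \in J} \min_{k \in K} \rho_j(k) \le L \quad \text{for all sets of rows } J \text{ and columns } K \text{ with } 1 \le |J| \le |K|. \tag{2}$$

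Likewise, the column orders are $L$-dispersed if

$$\sum_{k \in K} \min_{j \in J} \gamma_k(j) \le L \quad \text{whenever } 1 \le |K| \le |J|. \tag{3}$$

A *line* is a row or a column. For a given line let $N(x)$ be the number of its entries that are less than $x$. For $D \ge 1$, a non-negative matrix is *$D$-doubling* if every line satisfies

$$N(2x) \le D\,(N(x) + b) \quad \text{for all real } x. \tag{4}$$

*Proof of Theorem 2:* Adding a constant to $B$ does not change the preprocessed matrix, so assume $\ell = 0$. The row orders are independent uniform permutations, and so are the column orders. By Lemmas 2 and 3 below, (2), (3) and (4) hold with high probability for $L = 8nb$ and $D = 26d$. We show that these three conditions imply a running time of

$$O(D(L + nb)) \tag{5}$$

for every $a$.

By Lemma 1, lines 2 and 3 take $O(L + nb)$ time. Let $J$, $K$ and $M$ denote the values after line 3. Write $N_j$ for the counting function of row $j$. The same lemma gives $\sum_j N_j(M - a_j) \le L + (n+1)b$. By (4), the number of entries relaxed in line 5 is

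$$\sum_j N_j(2(M - a_j)) \le D\big(L + (2n+1)b\big).$$

These entries form prefixes of the sorted rows, so each is found in constant time.

Now consider line 7. If $k \notin K$ then $c_k \le M$ by (S1), and the scan stops immediately because $B \ge 0$.

For $k \in K$ let $g_k = \min_{j \in J} \gamma_k(j)$, and let $\beta = B_{jk}$ be the entry at position $g_k$ of column $k$. Since $j \in J$, (S1) and $B \ge 0$ give $a_j \le M$. Once this entry is relaxed we have $c_k \le M + \beta$, and from then on only entries less than $2\beta$ are relaxed. Fewer than $g_k$ entries of the column are less than $\beta$. So the scan relaxes at most

$$\max(g_k, N(2\beta)) \le D(g_k + b)$$

entries. The stopping rule ensures $|K| \le |J|$, so (3) gives $\sum_{k \in K} g_k \le L$. This proves (5).

On any input the sweep has at most $n \lceil n/b \rceil$ steps, and Algorithm 1 takes $O(n^2)$ time. The event that (2), (3) or (4) fails therefore adds only $O(n^{-2} \cdot n^3)$ to the expected time for $A \otimes B$. □

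**Lemma 1** *Suppose the row orders are $L$-dispersed, and every step of a sweep begins with $K \neq \varnothing$ and $|J| \le |K|$. Then the sweep takes $O(L + nb)$ time. At its end, at most $L + (n+1)b$ entries in its rows have sum less than $M$.*

*Proof:* Consider the moment before the last step, and let $h_j$ be the number of processed blocks in row $j \in J$. These blocks contain no column of $K$. In particular the row is not exhausted, so the blocks are full and $\min_{k \in K} \rho_j(k) > h_j b$. By (2) we have $\sum_j h_j \le L/b$. Hence there are at most $L/b + 1$ steps in total. The last claim follows from (S2). □

**Lemma 2** *Independent uniform permutations $\rho_1, \dots, \rho_n$ are $8nb$-dispersed with high probability. The same is true for column orders.*

*Proof:* Shrinking $K$ can only increase the sum in (2), so it suffices to consider $|J| = |K| = s$. Fix such sets and let $Y_j = \min_{k \in K} \rho_j(k)$. For each integer $t \ge 0$,

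$$P(Y_j > t) \le (1 - s/n)^t \le e^{-st/n}.$$

Thus the independent variables $Z_j = s(Y_j - 1)/n$ satisfy $P(Z_j \ge z) \le e^{-z}$ for $z \ge 0$, which gives $E[e^{Z_j/2}] \le 2$. With $L = 8nb$, Markov's inequality yields

$$P\Big(\sum_{j \in J} Y_j > L\Big) \le 2^s e^{-s(L-n)/(2n)} \le (4n^{-4})^s.$$

There are at most $n^{2s}$ choices of $J$ and $K$. The failure probability is at most $\sum_{s \ge 1} (4n^{-2})^s = O(n^{-2})$. □

We will use the following Chernoff bounds for a binomial variable $Y$ with mean $\mu$:

$$P(Y \ge 2\mu + t) \le e^{-t}, \qquad P(Y \le \mu/2 - t) \le e^{-t}. \tag{6}$$

They follow from $E[e^Y] \le e^{2\mu}$ and $E[e^{-Y}] \le e^{-\mu/2}$.

**Lemma 3** *A matrix with i.i.d. entries from a doubling distribution with $\ell = 0$ is $26d$-doubling with high probability. Any $D$-doubling matrix remains $D$-doubling when its smallest entry is subtracted.*

*Proof:* Let $G(x) = P(X < x)$. Write the entries as $Q(U_{jk})$, where $Q$ is the quantile function and the $U_{jk}$ are independent and uniform on $(0,1)$. For a given line let $H(r)$ count its variables $U_{jk}$ that are at most $r/n$. By (6) and a union bound, with high probability

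$$r/2 - 4b \le H(r) \le 2r + 4b$$

for all $2n$ lines and all $r \in \{0, \dots, n\}$.

The set $\{u : Q(u) < x\}$ is an interval with endpoints $0$ and $G(x)$, and almost surely no $U_{jk}$ is a multiple of $1/n$. So $H(\lfloor nG(x) \rfloor) \le N(x) \le H(\lceil nG(x) \rceil)$, and for all $x$ we get

$$nG(x)/2 - 5b \le N(x) \le 2nG(x) + 6b.$$

It follows that

$$N(2x) \le 2dnG(x) + 6b \le 4d(N(x) + 5b) + 6b \le 26d\,(N(x) + b).$$

For the second claim let $v \ge 0$ be the smallest entry. Then $N(v + 2x) \le N(2(v + x)) \le D(N(v + x) + b)$. □

### 3.1 Perturbed Matrices

The bound (5) is deterministic, and its conditions are stable under rescaling of individual entries. As a result $B$ only needs to be random up to constant factors.

**Theorem 3** *Fix $\kappa \ge 1$, and let $X$ have i.i.d. entries uniform on $[0,1]$. With high probability, Algorithm 1 runs in $O(n \log n)$ time for every $a$ and every $B$ with $X_{jk} \le B_{jk} \le \kappa X_{jk}$ for all $j,k$. The constant depends only on $\kappa$.*

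*Proof:* With high probability $X$ is positive and satisfies (2), (3) and (4) with $L = 8nb$ and $D = 52$. Fix a line, and let $N^X$ and $N^B$ be its counting functions in the two matrices. Iterating (4) gives

$$N^X(2\kappa x) \le D'(N^X(x) + b), \qquad D' = (D+1)^{\lceil \log_2 \kappa \rceil + 1}.$$

Therefore

$$N^B(2x) \le N^X(2x) \le D'(N^X(x/\kappa) + b) \le D'(N^B(x) + b),$$

so $B$ is $D'$-doubling.

Next take an entry with value $x > 0$ and position $p$ in this line of $X$. Every entry that comes no later in the same line of $B$ has $X$-value at most $\kappa x < 2\kappa x$. So its position in $B$ is at most $N^X(2\kappa x) \le D'(p + b)$. Hence the row and column orders of $B$ are $D'(L + nb)$-dispersed. The result follows from the second claim of Lemma 3 and (5). □

For example, the entries of $B$ may be independent with different densities on $[0,1]$, all between $1/\phi$ and $\phi$ for a constant $\phi$. The quantile representation gives $U_{jk}/\phi \le B_{jk} \le \phi U_{jk}$, so the theorem applies to $\phi B$ with $\kappa = \phi^2$.

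### 3.2 Halving Method

Algorithm 2 avoids the doubling condition at the cost of a logarithmic factor. Each round finishes more than half of the remaining columns.

**Theorem 4** *Algorithm 2 computes $a \otimes B$ for every $a$ and $B$. If the entries of $B$ are i.i.d. samples from any distribution on $\mathbb{R}$ then, with high probability, it runs in $O(n \log^2 n)$ time for every $a$.*

*Proof:* Suppose column $k$ leaves $K$ in some round. At the end of that round $c_k \le M$, and all entries in rows $j \le s$ with sum less than $M$ have been relaxed. So $c_k \le a_j + B_{jk}$ for all $j \le s$. An entry $B_{jk}$ with $j > s$ was either relaxed in line 5, or comes after an entry $B_{j'k}$ with $j' \le s$. In the latter case $a_j + B_{jk} \ge a_{j'} + B_{j'k} \ge c_k$. Thus $c_k$ is correct.

By Lemma 2, conditions (2) and (3) hold with high probability for $L = 8nb$. In line 5 we can split $K$ into two sets of size at most $s$. Applying (3) to each shows that at most $2L$ entries are relaxed. Every step in line 7 begins with $|J| \le s \le |K|$, so lines 6 to 8 take $O(L + nb)$ time by Lemma 1. Each round reduces $|K|$ to at most $s - 1$, so there are $O(\log n)$ rounds. □

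### 3.3 Random Order in One Direction

Now we assume randomness only in the order within each column, as in [8], or within each row, as in [12, 10]. For instance, $B$ can be obtained from an arbitrary matrix by shuffling each column independently.

**Theorem 5** *Suppose the column orders of $B$ are independent uniform permutations, or that the row orders are. After $O(n^2 \log n)$ preprocessing, with high probability, $a \otimes B$ can be computed in $O(n \log^2 n)$ time for every $a$.*

*Proof:* Let $L = 8nb$.

*Random column orders.* For each row $j$, prepare a list of the columns sorted by $\gamma_k(j)$. For $1 \le s \le n$, the number of $k$ with $\gamma_k(j) \le L/s$ is binomial with mean at most $L/s$, and $L/s \ge 8b$. By (6), with high probability this number is at most $3L/s$ for all $j$ and $s$. By Lemma 2 we can also assume (3).

Number the rows so that $a_1 \le \dots \le a_n$. For $s = 1, 2, 4, \dots$ we maintain

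$$c_k = \min_{j \le s} a_j + B_{jk}, \qquad g_k = \min_{j \le s} \gamma_k(j).$$

The case $s = 1$ takes $O(n)$ time, and we are done when $s \ge n$. To pass from $s$ to $2s$ it suffices to visit the entries with $s < j \le 2s$ and $\gamma_k(j) < g_k$. Any other entry in these rows comes after an entry $B_{j'k}$ with $j' \le s$, so it changes neither minimum.

Let $K = \{k : g_k > L/s\}$. We visit all the required entries by reading the first $g_k$ entries of each column $k \in K$, and the entries with $\gamma_k(j) \le L/s$ in each row $s < j \le 2s$. If $|K| \ge s$, then any $s$ columns of $K$ would violate (3) with $J = \{1, \dots, s\}$. So $|K| < s$, and (3) gives $\sum_{k \in K} g_k \le L$. The rows contribute at most $3L$ entries. Each of the $O(\log n)$ rounds therefore takes $O(L)$ time.

*Random row orders.* For each column $k$, prepare a list of the rows sorted by $\rho_j(k)$. As above, with high probability (2) holds, and for all $s \le n$ every column has at most $3L/s$ entries with $\rho_j(k) \le L/s$.

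We keep a set $K$ of unfinished columns, initially all of them. In each round we set $s = \lceil |K|/2 \rceil$ and $q = \lfloor L/s \rfloor$, and do the following.

1. Relax all entries with $k \in K$ and $\rho_j(k) \le q$. There are at most $6L$.
2. Sweep over all rows with their first $q$ entries omitted, for $8n$ steps, without deleting columns from $K$. If the heap runs out, every entry in the columns of $K$ has been relaxed and we are done.
3. Relax the first unprocessed block of each row, and replace $K$ by $K' = \{k \in K : c_k > M\}$.

A round takes $O(L)$ time. By (S2), every entry with $k \in K$ and sum less than $M$ has been relaxed, so $c_k$ is correct for $k \in K \setminus K'$.

It remains to show that $|K'| < s$, which bounds the number of rounds by $O(\log n)$. Suppose $|K'| \ge s$, and let $h_j \ge 1$ be the number of steps that used row $j \in J$. All entries of this row up to the end of those $h_j$ blocks have sum at most $M$, including the first $q$. Those that lie in columns of $K$ were relaxed, so none lies in a column of $K'$. Hence

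$$\min_{k \in K'} \rho_j(k) > q + h_j b > L/s.$$

If $|J| \ge s$, then any $s$ rows of $J$ violate (2). If $|J| < s$, then $J$ itself violates (2), because $\sum_j h_j b = 8nb = L$. □

## 4 Lower Bounds

A *scanning algorithm* receives $a$ and learns about $B$ only through three kinds of access: the next entry of a sorted row, the next entry of a sorted column, or an entry with specified indices. Each access returns the indices and value of one entry. The algorithm must be correct on every input. This is the sorted and random access model of [5], applied to the lines of a matrix.

Algorithms 1 and 2 are scanning algorithms. The bounds below concern a single vector in this model, and do not apply to other kinds of preprocessing.

**Theorem 6** *Let $U$ have i.i.d. entries uniform on $(0,1)$. In each case below, with high probability there is a vector $a$ on which every scanning algorithm makes the stated number of accesses.*

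*(a) If $B = U$, the number is $\Omega(n \log n)$.*

*(b) If $B = U$ and the algorithm uses no sorted columns, or uses no sorted rows, the number is $\Omega(n^{1.5})$.*

*(c) If $B_{jk} = \log U_{jk}$, the number is $\Omega(n \log^2 n)$.*

*Proof:* We use the standard device of changing an unread entry. Let $c = a \otimes B$. Call $J \times K$ a *$\tau$-rectangle* if $c_k > a_j + \tau$ for all $j \in J$ and $k \in K$. Say that a line is *passed* if a sorted access to it returns a value at least $\tau$.

For every $(j,k)$ in a $\tau$-rectangle, the algorithm must read $B_{jk}$, pass row $j$, or pass column $k$. Otherwise we could lower $B_{jk}$ to $\tau$, which changes $c_k$ but does not change the result of any access.

We use $O(n \log n)$ binomial variables below, each with mean $n^{\Omega(1)}$. By (6), with high probability each is at least a quarter of its mean. In particular, if $p = P(B_{jk} < \tau)$, passing a line takes at least $np/4$ accesses.

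Consider a $\tau$-rectangle with $|J| = |K| = s$. The algorithm passes at least half of its rows, or passes at least half of its columns, or reads at least a quarter of its entries. So at least

$$\min(snp/8,\; s^2/4) \tag{7}$$

accesses return an entry in a row of $J$ or a column of $K$. We now construct suitable rectangles, using $1 - x \ge e^{-2x}$ for $0 \le x \le 1/2$.

(a) Let $s = \lceil n^{2/3} \rceil$, $\tau = (\log n)/(8s)$ and $J = \{1, \dots, s\}$. Set $a_j = 0$ on $J$ and $a_j = 1$ elsewhere. A column has all its entries in $J$ above $\tau$ with probability at least $n^{-1/4}$. So with high probability there is a set $K$ of $s$ such columns. Then $J \times K$ is a $\tau$-rectangle, and (7) is $\Omega(n \log n)$.

(b) Let $s = \lceil \sqrt n \rceil$, $\tau = 1/s$ and $K = \{1, \dots, s\}$. Let $J$ consist of the rows whose entries in $K$ all exceed $\tau$. Each row qualifies with probability at least $e^{-2}$, so $|J| = \Omega(n)$ with high probability. Define $a$ from $J$ as in (a), so that $J \times K$ is a $\tau$-rectangle. Without sorted columns, the algorithm must pass each row of $J$ or read $s$ of its entries. Either costs $\Omega(\sqrt n)$ accesses per row. For algorithms without sorted rows, take $J = \{1, \dots, s\}$ and select the columns $K$ in the same way.

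(c) Let $\lambda = (\log n)/20$. For each of the $\Theta(\log n)$ integers $i$ with $n^{0.6} \le 4^i \le n^{0.7}$, set $s_i = 4^i$ and $x_i = 2^{-i}\sqrt{\lambda}$. Reserve for each $i$ its own pools of $\Omega(n/\log n)$ rows and columns. From these pools we choose sets $J_i$ and $K_i$ of size $s_i$ such that

$$U_{jk} > x_i x_{i'} \quad \text{for all } i, i', \; j \in J_i, \; k \in K_{i'}. \tag{8}$$

We proceed in increasing order of $i$, choosing $J_i$ and then $K_i$. Each candidate line is tested against the sets already chosen. These tests involve entries that have not been examined before, so they are independent given the earlier choices. The thresholds for one candidate add up to at most

$$x_i \sum_{i' \le i} s_{i'} x_{i'} \le 2\lambda,$$

so it qualifies with probability at least $e^{-4\lambda} = n^{-0.2}$. With high probability every pool contains $\Omega(n^{0.8}/\log n)$ qualifying lines, which is more than $s_i$.

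Set $a_j = -\log x_i$ for $j \in J_i$. In all other rows take $a_j$ large enough to make every sum positive. By (8) we have $c_k > \log x_i$ for $k \in K_i$. Thus $J_i \times K_i$ is a $\tau$-rectangle for $\tau = 2\log x_i$, with $p = x_i^2 = \lambda/s_i$.

By (7) each rectangle accounts for $\Omega(n \log n)$ accesses. The rectangles share no rows or columns, so each access is counted at most twice. The total is $\Omega(n \log^2 n)$. □

Part (b) shows that a near-linear scanning algorithm needs both sorted rows and sorted columns. Part (c) shows that the doubling condition cannot simply be omitted from Theorem 2.

## 5 Conclusion

One matrix with i.i.d. uniform entries is enough to compute MSP in $O(n^2 \log n)$ time with high probability, whatever the other matrix is and however the two are related. The bound therefore applies to the messages that arise during inference with a shared random potential. With one more logarithmic factor it extends to all distributions, and to matrices that are random only in the order of their rows or columns.

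Two questions remain. Our lower bounds do not rule out $o(n^2 \log n)$ time for a full product of uniform matrices, since an algorithm could share work between rows. Also, in general models of tree-width 2 both factors of a product can contain messages, and our results do not cover that case.
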